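\documentclass[12pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\WW}{\mathscr{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dv}{\operatorname{div}}

\title{Refined Solutions of Optimal Stopping Games with a Moving Reference Measure:\\ A Sharp Integral Test and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal stopping and zero-sum stopping games are studied for uniformly elliptic Dirichlet forms on $\R^d$ whose reference measure moves with time. The density of the measure is bounded above and below. The density and the coefficients are measurable in space and share a concave modulus of continuity $\omega$ in time. If $\int_0^1\omega(r)^2r^{-3/2}dr<\infty$, the forms determine a diffusion with Gaussian bounds on finite time intervals. For bounded uniformly continuous rewards, the games are then solved from every starting point, and their values are continuous and stable under approximation of the coefficients. For every $\omega$ with divergent integral, these conclusions fail for a Brownian motion in a small potential which is smooth outside one point of space-time. Its transition function has an atom, and two smoothings of the potential give different stopping values at every earlier starting point.
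\end{abstract}

\section{Introduction}

Let $\rho(t,x)$ be a function and $a(t,x)$ a symmetric $d\times d$ matrix, both Borel on $\R^{1+d}$, such that
\begin{equation}\label{ell}
\lambda^{-1}\le\rho\le\lambda,\qquad \lambda^{-1}I\le a\le\lambda I .
\end{equation}
At time $t$ they define the Dirichlet form $E^{(t)}(u,v)=\int a\nabla u\cdot\nabla v\,dx$ on $L^2(\rho(t,x)dx)$, with generator $L^{(t)}=\rho^{-1}\dv(a\nabla)$. Suppose that these generators determine a diffusion ${\bf M}=(X_t,P_{(s,x)})$, and put $Z_t=(t,X_t)$. For rewards $g\le h$, a discount rate $\alpha>0$ and $z=(s,x)$, the return functions are
\begin{align*}
J_z(\sigma)&=E_z\big[e^{-\alpha\sigma}g(Z_{s+\sigma})\big],\\
J_z(\tau,\sigma)&=E_z\big[e^{-\alpha\sigma}g(Z_{s+\sigma})I_{\sigma<\tau}+e^{-\alpha\tau}h(Z_{s+\tau})I_{\tau\le\sigma}\big],
\end{align*}
with payoff zero if nobody stops. The values are $e_g(z)=\sup_\sigma J_z(\sigma)$ and $w_{g,h}(z)=\sup_\sigma\inf_\tau J_z(\tau,\sigma)$.

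For symmetric time homogeneous processes, Nagai \cite{Na} and Zabczyk \cite{Za} identified such values with solutions of variational inequalities, outside an exceptional set of starting points. Fukushima and Menda \cite{FM} obtained \emph{refined} solutions, valid at every starting point, when the transition function is absolutely continuous. Oshima \cite{Os} treated time dependent forms, and Yang \cite{Ya} studied refined solutions in that setting.

This theory is built on a fixed reference measure. The application to Ito diffusions in Section 4 of \cite{Ya}, however, uses a symmetrizing density that moves with time, and it obtains absolute continuity from the Lipschitz Ito equation. Dirichlet forms need no smoothness in space, so one may ask how far that application extends. How regular in time must the data be if they are only measurable in space?

If $\rho$ does not move, Gaussian bounds hold for measurable $a$ \cite{PE,St}. Kopfer and Sturm \cite{KS} allow moving measures with Lipschitz logarithmic density, and Dembo, Huang and Zheng \cite{DHZ} treat increasing measures on graphs. Some restriction is necessary. Chen and Safonov \cite{CS} showed by homogenization that there is no H\"older estimate for $\rho\,\partial_tu=\dv(a\nabla u)$ under \eqref{ell} alone; see also Huang and Kumagai \cite{HK} for random walks. A different line of work uses regularity in space. For $\rho=e^V$ and $a=e^VI$ the drift is $\nabla V$, and the diffusion is well defined if $V$ is H\"older in $x$ of order above $1/2$ \cite{FIR,PZ}. Orders above $1/3$ can be reached with an additional rough path lift of the drift \cite{DD,KP}, which regularity in time can help to construct \cite{DD}. Without a lift, uniqueness can fail \cite{KP}.

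In this paper no regularity in space is assumed. We require only that
\begin{equation}\label{mod}
|\rho(t,x)-\rho(s,x)|+|a(t,x)-a(s,x)|\le\omega(|t-s|)
\end{equation}
for a concave modulus $\omega$, and we show that the exact condition on $\omega$ is
\begin{equation}\label{test}
\int_0^1\frac{\omega(r)^2}{r^{3/2}}\,dr<\infty .
\end{equation}
Thus every H\"older exponent above $1/4$ is admissible and $1/4$ is not. The modulus $r^{1/4}|\log r|^{-p}$ is admissible exactly when $p>1/2$.

Section \ref{games} assumes \eqref{test}. There we construct ${\bf M}$, prove Gaussian bounds on finite time intervals, and obtain continuous and stable refined solutions for bounded uniformly continuous rewards. For large $\alpha$, and such $g$ in a fractional energy space, we also characterize $e_g$ by a variational inequality. Section \ref{ito} gives the matching lower bound for each $\omega$ that violates \eqref{test}. Potentials tending to zero, with modulus $\omega$, then produce any prescribed smooth compactly supported drift in the limit (Theorem \ref{drift}). From them we build one potential for which absolute continuity fails and the stopping value depends on the smoothing on a whole half space (Theorem \ref{example}).

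Several ideas are borrowed. Coercivity through a multiplier in time goes back to Kaplan \cite{Ka}; see \cite{DZ} for fractional time regularity with a fixed measure. The drift created by a travelling wave is the stochastic Stokes drift of \cite{JL}, and the use of homogenization against regularity is due to \cite{CS}. To reach every divergent integral we have to add the drifts of arbitrarily many scales that need not be well separated. Their interaction is controlled by the estimates of Sections \ref{form} and \ref{games}.

\section{Time Dependent Dirichlet Form with a Moving Measure}\label{form}

A \emph{modulus} is a bounded, continuous, concave, nondecreasing function on $[0,\infty)$ vanishing exactly at $0$. Write $m^{(r)}(t,x)=m(t+r,x)$ and
\[
[m]^2=\int_0^\infty\|m^{(r)}-m\|_\infty^2\,r^{-3/2}dr .
\]
The function $n(r)=\|m^{(r)}-m\|_\infty$ satisfies $n(r)\le n(s)+n(r-s)$. Averaging over $r/3<s<2r/3$ gives
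\begin{equation}\label{quarter}
\|m^{(r)}-m\|_\infty\le C[m]\,r^{1/4}.
\end{equation}
Let $\CC(\lambda,M)$ be the class of pairs satisfying \eqref{ell} and $[\rho]+[a]\le M$. Conditions \eqref{ell}--\eqref{test} place a pair in such a class. The change of variables $(t,x)\mapsto(t_0+\ell^2t,x_0+\ell x)$ maps $\CC(\lambda,M)$ into $\CC(\lambda,\ell^{1/2}M)$. A pair is called \emph{smooth} if it has bounded derivatives of all orders. In Sections \ref{form} and \ref{games}, constants depend only on $d,\lambda,M$ unless otherwise indicated.

Let $\HH=L^2(\R^{1+d})$. For $\kappa\ge1$ put $D=\kappa-\partial_t$, and let $D^\nu$ be the Fourier multiplier in $t$ with symbol $(\kappa-{\rm i}\xi)^\nu$. Let $\HH^\nu$ be the Hilbert space with norm $\|u\|_\nu=\|D^\nu u\|_\HH$. Changing $\kappa$ gives an equivalent norm, and $\|u\|_\nu\le\kappa^{\nu-\nu'}\|u\|_{\nu'}$ for $\nu\le\nu'$. By Plancherel's theorem, for $u,v\in\HH^{1/4}$ and uniformly in $\kappa$,
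\begin{align}
\|u\|_{1/4}^2&\asymp\kappa^{1/2}\|u\|_0^2+\int_0^\infty\|u^{(r)}-u\|_0^2\,r^{-3/2}dr,\label{gag}\\
\langle D^{1/2}u,v\rangle&=\frac1{2\sqrt\pi}\int_0^\infty(u-e^{-\kappa r}u^{(r)},v)_\HH\,r^{-3/2}dr.\label{mar}
\end{align}

\begin{lemma}\label{mult}
Let $m$ be a bounded scalar or matrix function with $[m]<\infty$.

(i) $\|mw\|_{\pm1/4}\le C(\|m\|_\infty+\kappa^{-1/4}[m])\|w\|_{\pm1/4}$.

(ii) Suppose that $m_n\to m$ boundedly and a.e., and that all these functions have a common time modulus satisfying \eqref{test}. Then $m_nw\to mw$ in $\HH^{\pm1/4}$ for each $w\in\HH^{\pm1/4}$.

(iii) There are $\kappa_0\ge1$ and $c>0$ such that, if $m$ is symmetric, $\lambda^{-1}\le m\le\lambda$, $[m]\le M$ and $\kappa\ge\kappa_0$, then $\langle D^{1/2}w,mw\rangle\ge c\|w\|_{1/4}^2$.
\end{lemma}
\begin{proof}
For the exponent $1/4$, insert $(mw)^{(r)}-mw=m^{(r)}(w^{(r)}-w)+(m^{(r)}-m)w$ in \eqref{gag}. This gives (i), and dominated convergence gives (ii). On $\HH^{-1/4}$ the product is defined by duality, which gives (i). Then (ii) follows from the density of $\HH$.

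For (iii), let $m_\delta$ be a mollification of $m$ in time at scale $\delta$, and put $b=m_\delta^{1/2}$. Both $b$ and $b^{-1}$ are bounded by $\lambda^{1/2}$ and are Lipschitz in $t$ with a constant $C_\delta$. By \eqref{mar},
\[
|\langle D^{1/2}w,m_\delta w\rangle-\langle D^{1/2}(bw),bw\rangle|\le C_\delta\|w\|_0^2\le C_\delta\kappa^{-1/2}\|w\|_{1/4}^2 .
\]
The symbol of $D^{1/2}$ has argument in $[-\pi/4,\pi/4]$, so $\langle D^{1/2}(bw),bw\rangle\ge2^{-1/2}\|bw\|_{1/4}^2$. By (i) and \eqref{quarter},
\[
\|w\|_{1/4}\le C(1+C_\delta\kappa^{-1/4})\|bw\|_{1/4},\qquad
\|(m-m_\delta)w\|_{1/4}\le C(\delta^{1/4}+\kappa^{-1/4})\|w\|_{1/4}.
\]
Choose first $\delta$ small and then $\kappa_0$ large.
\end{proof}

Define two Hilbert spaces $\WW^+\subset\WW^-\subset\HH$ by the norms
\[
\|u\|_+^2=\|u\|_{3/4}^2+\|\nabla u\|_{1/4}^2,\qquad
\|v\|_-^2=\|v\|_{1/4}^2+\|\nabla v\|_{-1/4}^2 .
\]
The operator $D^{1/2}$ is an isometry of $\WW^+$ onto $\WW^-$. For a pair in $\CC(\lambda,M)$, the form
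\[
\EE_\kappa(u,v)=\langle\rho Du,v\rangle+\langle a\nabla u,\nabla v\rangle
\]
is bounded on $\WW^+\times\WW^-$, uniformly in $\kappa$. It defines mutually adjoint operators $\PP^\pm_\kappa:\WW^\pm\to(\WW^\mp)'$,
\[
\PP_\kappa^+u=\rho(\kappa-\partial_t)u-\dv(a\nabla u),\qquad
\PP_\kappa^-v=(\kappa+\partial_t)(\rho v)-\dv(a\nabla v).
\]
We also use these differential expressions with $\kappa=0$.

\begin{lemma}\label{iso}
For $\kappa\ge\kappa_0$ we have $\EE_\kappa(u,D^{1/2}u)\ge c\|u\|_+^2$, and $\PP_\kappa^\pm$ are isomorphisms. If $u\in\WW^\pm$ and $\PP^\pm_\kappa u=f+\dv F$, then, uniformly in $\kappa$,
\begin{equation}\label{apriori}
\|u\|_\pm\le C\big(\|f\|_{-1/2\pm1/4}+\|F\|_{\pm1/4}\big).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{mult}(iii) with $(m,w)=(\rho,D^{1/2}u)$ and with $(m,w)=(a,\nabla u)$. The remaining assertions follow from the Lax--Milgram lemma for $\EE_\kappa(u,D^{1/2}v)$ on $\WW^+$.
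\end{proof}

A smooth pair generates an Ito diffusion. For $\kappa\ge\kappa_0$ and $f\in C_c^\infty(\R^{1+d})$, its resolvent satisfies
\begin{equation}\label{res}
R_\kappa f(z):=E_z\int_0^\infty e^{-\kappa t}f(Z_{s+t})dt=(\PP_\kappa^+)^{-1}(\rho f)(z).
\end{equation}
Indeed, the right side is a square integrable solution of an equation with smooth coefficients. Interior estimates make it a bounded classical solution, and Ito's formula applies.

\section{The Stopping Games under the Integral Test}\label{games}

\subsection{The Absolute Continuity Condition}

Put $Q_\ell(t,x)=(t-\ell^2,t+\ell^2)\times\B(x,\ell)$ and $Q_\ell=Q_\ell(0,0)$, where $\B$ denotes an open ball. H\"older norms refer to the distance $|t-s|^{1/2}+|x-y|$.

We use two known facts about a \emph{time independent} pair $(\bar\rho,\bar a)$ satisfying \eqref{ell}, see \cite{PE,St}. Weak solutions of $\pm\bar\rho\,\partial_tw=\dv(\bar a\nabla w)$ obey
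\begin{equation}\label{dgn}
\|w\|_{C^{\gamma_0}(Q_{1/8})}\le C\|w\|_{L^2(Q_{1/4})},
\end{equation}
and the heat kernel has two-sided Gaussian bounds. The exponent $\gamma_0>0$ and the constants depend only on $d,\lambda$. Below, a bar refers to the frozen pair $(\rho(0,\cdot),a(0,\cdot))$.

\begin{lemma}\label{holder}
There is $\gamma>0$ with the following property. Let a smooth pair belong to $\CC(\lambda,M)$, let $\ell\le1$, and let $w$ be a smooth solution of $\PP_0^+w=0$ or of $\PP_0^-w=0$ near the closure of $Q_\ell$. Then
\[
\sup_{Q_{\ell/2}}|w|+\ell^\gamma|w|_{C^\gamma(Q_{\ell/2})}\le C\ell^{-d-2}\int_{Q_\ell}|w| ,
\]
where $|\cdot|_{C^\gamma}$ is the H\"older seminorm.
\end{lemma}
\begin{proof}
\emph{Step 1: a local energy estimate.} Let $\ell=1$. Choose $\zeta_j\in C_c^\infty(Q_1)$, $j\ge0$, with $\zeta_0=1$ on $Q_{1/2}$ and $\zeta_{j+1}=1$ near the support of $\zeta_j$, and with derivatives of order $k\le2$ bounded by $C2^{jk}$. We have
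\[
\PP^\pm_\kappa(\zeta_jw)=\rho(\kappa\zeta_j\mp\partial_t\zeta_j)w-a\nabla\zeta_j\cdot\nabla(\zeta_{j+1}w)-\dv(\zeta_{j+1}w\,a\nabla\zeta_j).
\]
Since $\|a\nabla\zeta_j\|_\infty+[a\nabla\zeta_j]\le C4^j$, Lemma \ref{mult}(i) and \eqref{apriori} give
\[
\|\zeta_jw\|_\pm\le C(\kappa+2^j)\|w\|_{L^2(Q_1)}+C4^j\kappa^{-1/2}\|\zeta_{j+1}w\|_\pm .
\]
Let $A_j$ be the left side computed with $\kappa=K16^j$, where $K\ge\kappa_0$. The norm $\|\cdot\|_\pm$ for $\kappa$ is at most twice the norm for $16\kappa$. Hence
\[
A_j\le CK16^j\|w\|_{L^2(Q_1)}+CK^{-1/2}A_{j+1}.
\]
As $w$ is smooth, $A_j=O(64^j)$. Fix $K$ with $CK^{-1/2}\le1/100$ and iterate. We obtain $\|\zeta_0w\|_\pm\le C\|w\|_{L^2(Q_1)}$ for $\kappa=K$.

\emph{Step 2: freezing time.} Put $\eta=[\rho]+[a]$ and $u=e^{\pm\kappa t}\zeta_0w$. Then $\PP_\kappa^\pm u=0$ in $Q_{1/2}$ and $\|u\|_\pm\le C\|w\|_{L^2(Q_1)}$. Let
\[
y=(\bar\PP_\kappa^\pm)^{-1}(\bar\PP_\kappa^\pm-\PP_\kappa^\pm)u .
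\]
Here $\rho-\bar\rho$ and $a-\bar a$ may be multiplied by a fixed cutoff $\chi(t)$ equal to one on $[-1,1]$. By \eqref{quarter}, the resulting multipliers on $\HH^{\pm1/4}$ have norm at most $C\eta$. So $\|y\|_0\le C\eta\|w\|_{L^2(Q_1)}$.

The function $w-e^{\mp\kappa t}y$ solves the frozen equation in $Q_{1/2}$ in the sense of distributions. Its mollifications in time have square integrable gradients and are ordinary weak solutions. Therefore \eqref{dgn} holds for it, also after subtracting a constant. Write $O(Q)$ for the root mean square deviation of $w$ from its mean on $Q$. For $\vartheta\le1/8$ we conclude that
\begin{equation}\label{decay}
O(Q_\vartheta)\le C\vartheta^{\gamma_0}O(Q_1)+C_\vartheta\,\eta\,\|w\|_{L^2(Q_1)} .
\end{equation}

\emph{Step 3: iteration.} Fix $0<\gamma<\min(\gamma_0,1/2)$, and then $\vartheta$ with $C\vartheta^{\gamma_0}\le\vartheta^\gamma/2$. For general $\ell\le1$ and $z\in Q_{\ell/2}$, let $m_k$ and $O_k$ be the mean and the deviation of $w$ on $Q_{\vartheta^k\ell/2}(z)$. After this cylinder is rescaled to $Q_1$, we have $\eta\le M\vartheta^{k/2}$. By \eqref{decay}, for some $C_1\ge1$,
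\[
O_{k+1}\le\tfrac12\vartheta^\gamma O_k+C_1\vartheta^{k/2}(O_k+|m_k|),\qquad |m_{k+1}-m_k|\le C_1O_k .
\]
Thus $Y_k=2C_1\vartheta^{-\gamma k}O_k+|m_k|$ satisfies $Y_{k+1}\le(1+C\vartheta^{k(1/2-\gamma)})Y_k$, and so $Y_k\le CY_0$. Campanato's criterion gives the lemma with the quadratic mean of $w$ on the right.

To pass to the $L^1$ mean, rescale to $\ell=1$. For $3/4\le r<r'\le1$, the estimate just proved and Young's inequality give
\[
\sup_{Q_r}|w|\le\tfrac12\sup_{Q_{r'}}|w|+C(r'-r)^{-d-2}\|w\|_{L^1(Q_1)} .
\]
The usual iteration over the radii removes the first term on the right.
\end{proof}

\begin{theorem}\label{kernel}
Assume \eqref{ell}, \eqref{mod} and \eqref{test}, and let $[\rho]+[a]\le M$. There is a unique continuous function $q(s,x;t,y)$, $s<t$, such that $q(s,x;t,y)\rho(t,y)dy$ is the transition function of a conservative diffusion ${\bf M}$ satisfying \eqref{res}. For $0<t-s\le T$,
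\begin{gather}
\frac{C^{-1}}{(t-s)^{d/2}}\,e^{-C|x-y|^2/(t-s)}\le q(s,x;t,y)\le\frac{C}{(t-s)^{d/2}}\,e^{-|x-y|^2/(C(t-s))},\label{gauss}\\
P_{(s,x)}\Big(\sup_{s\le r\le t}|X_r-x|>R\Big)\le Ce^{-R^2/(C(t-s))},\label{tail}
\end{gather}
where $C=C(d,\lambda,M,T)$. On $\{t-s\ge\delta\}$, the $C^\gamma$ norm of $q$ is bounded in terms of $d,\lambda,M,\delta$.

If pairs $(\rho_n,a_n)$ satisfy \eqref{ell} and \eqref{mod} with the same $\lambda,\omega$ and converge a.e.\ to $(\rho,a)$, then $q_n\to q$ locally uniformly.
\end{theorem}
\begin{proof}
Until Step 4 the pair is smooth.

\emph{Step 1: H\"older bounds.} The function $q$ solves $\PP_0^+q=0$ in $(s,x)$ and $\PP_0^-q=0$ in $(t,y)$. With $\ell=\min(1,\frac12\sqrt{t-s})$, Lemma \ref{holder} gives
\begin{equation}\label{mean}
q(s,x;t,y)\le C\ell^{-d}\sup_{|t'-t|<\ell^2}P_{(s,x)}(|X_{t'}-y|<\ell)\le C\ell^{-d}.
\end{equation}
Applying that lemma again in each pair of variables yields the H\"older bound.

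\emph{Step 2: comparison with the frozen process.} For $f\in C_c^\infty((2,3)\times\R^d)$ and $s\le2$, put $N_f(s,x)=\int_2^3E_{(s,x)}f(Z_t)dt$. We claim that, as $\eta=[\rho]+[a]\to0$,
\begin{equation}\label{close}
\sup_{[0,1]\times\R^d}|N_f-\bar N_f|\le o(1)\,(\|f\|_0+\|f\|_\infty),
\end{equation}
uniformly in $f$ and in the pair.

We may replace the pair by $(\bar\rho,\bar a)+\chi(t)(\rho-\bar\rho,a-\bar a)$, where $0\le\chi\le1$ is a fixed cutoff equal to one on $[-1,3]$. It then differs from the frozen pair by $O(\eta)$ in multiplier norm. Since $N_f=e^{-\kappa s}R_\kappa(e^{\kappa t}f)$, Lemma \ref{iso} and \eqref{res} show that $N_f-\bar N_f$ is $O(\eta\|f\|_0)$ in $L^2([0,1]\times\R^d)$. By Lemma \ref{holder}, its H\"older norm on this strip is $O(\|f\|_\infty)$. These two bounds imply \eqref{close}.

\emph{Step 3: Gaussian bounds.} Take $f=\phi(t)\psi(x)$, where $\phi$ is a probability density and $I_{\B(0,K/4)}\le\psi\le I_{\B(0,K/2)}$. Choose $K$ large, using the frozen Gaussian bound, and then $\eta$ small. By \eqref{close}, $N_f(0,0)\ge0.9$, while $N_f\le0.1$ on $[0,1]\times\{|x|\ge K\}$. The process $N_f(Z_t)$, $0\le t\le1$, is a martingale with values in $[0,1]$. By optional stopping, the probability of leaving $\B(0,K)$ by time $1$ is at most $1/9$.

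By scaling there is $\ell_0>0$ with the following property. For $\ell\le\ell_0$ and any starting point, the time $\tau$ needed to move a distance $K\ell$ satisfies $Ee^{-\tau/\ell^2}\le1/9+1/e<1/2$. By the strong Markov property, the left side of \eqref{tail} is at most
\[
2\,e^{(t-s)/\ell^2}\,2^{-R/(K\ell)} .
\]
The choice $\ell=4K(t-s)/R$ proves \eqref{tail} if this number is at most $\ell_0$. Otherwise $R^2/(t-s)\le16K^2T/\ell_0^2$, and \eqref{tail} is trivial. Inserting \eqref{tail} in \eqref{mean} gives the upper bound in \eqref{gauss}.

For the lower bound, let $|y|\le2$. Let $f$ be a translate of a fixed smooth probability density, supported within parabolic distance $\delta$ of $(5/2,y)$. The frozen lower bound gives $\bar N_f(0,0)\ge c$, with $c$ independent of $\delta$. Step 1 gives $N_f(0,0)\le\lambda q(0,0;5/2,y)+C\delta^\gamma$. Choosing $\delta$ and then $\eta$ small, we get $q(0,0;5/2,y)\ge c'$ from \eqref{close}. After scaling, $q\ge c''(t-s)^{-d/2}$ whenever $|x-y|^2\le t-s\le T_0$, for some $T_0>0$. The standard chaining of the Chapman--Kolmogorov equation \cite{FS} turns this into the lower bound in \eqref{gauss}.

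\emph{Step 4: general pairs.} Let smooth pairs with the same $\lambda,\omega,M$ converge a.e.\ to $(\rho,a)$; mollification provides such a sequence. By \eqref{mod}, $\rho_n(t,\cdot)\to\rho(t,\cdot)$ a.e.\ for \emph{every} $t$. A subsequence of $q_n$ converges locally uniformly to some $q$. By dominated convergence, $q\rho\,dy$ is a conservative transition function. The bounds on $q$ give continuous paths and the Feller property of $Z_t$, hence the strong Markov property. Estimate \eqref{tail} passes to the limit with the finite dimensional distributions.

By Lemma \ref{mult}(ii), the operators $\PP^+_{\kappa,n}$ converge strongly to $\PP_\kappa^+$. Their inverses are uniformly bounded, so they converge strongly too. Hence \eqref{res} holds in the limit, and it determines the continuous function $q$. The same compactness argument now applies to any sequence as in the last assertion.
\end{proof}

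Since $R_\kappa$ has a nonnegative density, \eqref{res} extends to all $f\in\HH$ as an identity a.e.

\subsection{The Optimal Stopping Problem}

In the rest of this section \eqref{ell}, \eqref{mod} and \eqref{test} are in force, and the rewards are bounded and uniformly continuous.

\begin{theorem}\label{stop}
For every $\alpha>0$, the value $e_g$ is continuous, with a modulus of continuity depending only on $d,\lambda,M,\alpha,g$. The first entrance time of $\{e_g=g\}$ is optimal from every starting point. If the pairs converge as in Theorem \ref{kernel}, the values converge locally uniformly.
\end{theorem}
\begin{proof}
Let $t_k=k\delta$ for integers $k$. By contraction, the recursion
\begin{equation}\label{rec}
v_k(x)=g(t_k,x)\vee c_k(x),\qquad c_k(x)=e^{-\alpha\delta}E_{(t_k,x)}v_{k+1}(X_{t_{k+1}}),
\end{equation}
has a unique bounded solution. It is the value when stopping is restricted to the grid.

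Let $t_k\in[s+\delta,s+3\delta]$. A delay of at most $3\delta$ moves any stopping time to a grid time not earlier than $t_k$. By \eqref{tail} and the strong Markov property, such a delay changes the discounted reward by at most $\varepsilon(\delta)$ in $L^1$. Here $\varepsilon(\delta)\to0$ uniformly in the pair and in the starting point. Hence
\begin{equation}\label{grid}
\big|e_g(s,x)-e^{-\alpha(t_k-s)}E_{(s,x)}v_k(X_{t_k})\big|\le\varepsilon(\delta).
\end{equation}
For fixed $\delta$, the second term is equicontinuous in $(s,x)$ by Theorem \ref{kernel}. This proves the first assertion.

Each $v_k$ is approximated by finitely many steps of \eqref{rec}, uniformly in $x$ and in the pair. These finite iterates converge with the pairs by dominated convergence. So \eqref{grid} also gives the last assertion. Optimality of the entrance time is the classical theorem on the Snell envelope of a bounded reward process that is continuous on $[0,\infty]$, see \cite{EK}.
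\end{proof}

The next result gives the variational characterization, with $\WW^+$ in the role of the space $\WW$ of \cite{Ya}. No bound on the penalty term has to be assumed.

\begin{theorem}\label{vi}
Suppose also that $\alpha\ge\kappa_0$ and $g\in\WW^+$, and take $\kappa=\alpha$. Then $e_g\in\WW^+$ and $\|e_g\|_+\le C\|g\|_+$. Moreover, $e_g$ is the smallest $u\in\WW^+$ such that
\begin{equation}\label{ineq}
u\ge g,\qquad \EE_\alpha(u,\psi-u)\ge0\quad\text{for all }\psi\in\WW^+\text{ with }\psi\ge g .
\end{equation}
\end{theorem}
\begin{proof}
For $\beta>0$, the map $T_\beta u=\beta R_{\alpha+\beta}(u\vee g)$ is a monotone contraction on bounded continuous functions. Its fixed point $g_\beta=\lim_nT_\beta^n0$ is nonnegative. By the resolvent equation, $g_\beta=R_\alpha\mu_\beta$, where $\mu_\beta=\beta(g-g_\beta)^+\le\beta g^+$. Thus $g_\beta\in\WW^+$ and $\PP_\alpha^+g_\beta=\rho\mu_\beta$.

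Stopping on entering $\{g_\beta\le g\}$ shows that $g_\beta\le e_g$. Also $g_\beta\ge\beta R_{\alpha+\beta}g\ge g-\delta_\beta$, with positive constants $\delta_\beta\to0$ by \eqref{tail}. Since $g_\beta+\delta_\beta$ is $\alpha$-excessive,
\begin{equation}\label{pen}
g_\beta\le e_g\le g_\beta+\delta_\beta .
\end{equation}
Put $u=g_\beta-g$. Then
\[
\EE_\alpha(g_\beta,D^{1/2}u)=\beta\langle D^{1/2}u^+,\rho u^-\rangle-\beta\langle D^{1/2}u^-,\rho u^-\rangle\le0 .
\]
Indeed, the first pairing is nonpositive by \eqref{mar}, and the second is nonnegative by Lemma \ref{mult}(iii). Lemma \ref{iso} gives $c\|u\|_+^2\le-\EE_\alpha(g,D^{1/2}u)\le C\|g\|_+\|u\|_+$. Therefore $g_\beta\to e_g$ weakly in $\WW^+$, and the norm bound follows.

Let $y=e_g-g$. By \eqref{pen}, $y\le\delta_\beta$ where $\mu_\beta>0$. So for $\psi\ge g$,
\[
\EE_\alpha(g_\beta,\psi-e_g)\ge-(\rho\mu_\beta,y)_\HH=-\EE_\alpha(g_\beta,y\wedge\delta_\beta).
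\]
By dominated convergence, $\|y\wedge\delta_\beta\|_{1/4}+\|\nabla(y\wedge\delta_\beta)\|_0\to0$. Hence the right side tends to zero, and $e_g$ solves \eqref{ineq}.

Any solution $u$ of \eqref{ineq} has $\PP_\alpha^+u\ge0$. For $\kappa\ge\kappa_0$, the inverse of $\PP_\kappa^+$ preserves positivity on $\HH$ by \eqref{res}, and on $(\WW^-)'$ by mollification. It follows that $u\ge0$ and $u\ge\beta R_{\alpha+\beta}u=T_\beta u$. Thus $u\ge g_\beta$ for all $\beta$, and $u\ge e_g$.
\end{proof}

\subsection{The Zero-sum Game}

\begin{theorem}\label{game}
Let $g\le h$ and $\alpha>0$. At every starting point,
\[
w_{g,h}(z)=\sup_\sigma\inf_\tau J_z(\tau,\sigma)=\inf_\tau\sup_\sigma J_z(\tau,\sigma),
\]
and the first entrance times of $\{w_{g,h}=h\}$ and $\{w_{g,h}=g\}$ form a saddle point. The value is continuous, with a modulus depending only on $d,\lambda,M,\alpha,g,h$. It converges locally uniformly when the pairs converge as in Theorem \ref{kernel}.
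\end{theorem}
\begin{proof}
Replace \eqref{rec} by $v_j=g\vee(h\wedge c_j)$, and take $t_k$ as in \eqref{grid}. In this proof stopping times are read on the absolute clock. Let $\sigma^*$ and $\tau^*$ be the first grid times from $t_k$ on at which $v=g$ and $v=h$, respectively. The discounted sequence $v_j(X_{t_j})$ is a submartingale up to $\sigma^*$ and a supermartingale up to $\tau^*$.

Given $\tau$, let $\tau'$ be the first grid time with $\tau'\ge\tau\vee t_k$. Given $\sigma$, let $\sigma'$ be the first grid time with $\sigma'>\sigma$ and $\sigma'\ge t_k$. Except when nobody stops,
\[
\{\tau\le\sigma^*\}=\{\tau'\le\sigma^*\},\qquad\{\sigma<\tau^*\}=\{\sigma'\le\tau^*\}.
\]
Since $g\le v\le h$, optional stopping at $\sigma'\wedge\tau^*$ and at $\tau'\wedge\sigma^*$ yields
\[
J_z(\tau^*,\sigma)-\varepsilon(\delta)\le e^{-\alpha(t_k-s)}E_zv_k(X_{t_k})\le J_z(\tau,\sigma^*)+\varepsilon(\delta).
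\]
So the upper and the lower value both satisfy \eqref{grid}. They are therefore equal, and continuity and convergence follow as before.

Ekstr\"om and Peskir \cite{EP} proved that the two entrance times form a saddle point for a continuous strong Markov process and ordered continuous payoffs with integrable suprema and a common limit at infinity. We apply this to $Z_t$ and the payoffs $e^{-\alpha t}g$ and $e^{-\alpha t}h$.
\end{proof}

\section{Counterexamples among Ito Diffusions}\label{ito}

Throughout this section $d\ge1$ is arbitrary and $\omega$ is a modulus for which \eqref{test} \emph{fails}. We take $\rho=e^V$ and $a=e^VI$. This is the setting of \cite[Section 4]{Ya} with ${\bf A}=I$, and the process is
\begin{equation}\label{sde}
dX_t=\nabla V(t,X_t)dt+\sqrt2\,dB_t .
\end{equation}
Our potentials will also be H\"older continuous in space. Put
\[
\|V\|_\omega=\sup|V|+\sup_{(t,x)\ne(s,y)}\frac{|V(t,x)-V(s,y)|}{\omega(|t-s|)+|x-y|^{1/2}} .
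\]

\begin{theorem}\label{drift}
Let $O\subset\R^{1+d}$ be open and $b\in C_c^\infty(O;\R^d)$. There are $V_n\in C_c^\infty(O)$ with $\|V_n\|_\omega\to0$ such that the transition densities of \eqref{sde} converge, locally uniformly on $\{s<t\}$, to that of
\[
dX_t=b(t,X_t)dt+\sqrt2\,dB_t .
\]
For bounded uniformly continuous rewards, the values of both games converge locally uniformly to the values for the drift $b$.
\end{theorem}
\begin{proof}
Constants may now depend on $b$ and on the test function $\varphi$ below, but not on $n$.

\emph{Step 1: choice of scales.} Put $\omega_k=\omega(4^{-k})$ and $y_k=2^{k/2}\omega_k$ for $k\ge1$. The failure of \eqref{test} means that $\sum y_k^2=\infty$. This remains true if $\omega$ is replaced by $\min(\omega,r^{1/4})$, so we may assume $y_k\le1$. Let
\[
S=\{k:\ y_j\le2^{|j-k|/4}y_k\ \text{ for all }j\}.
\]
For a given $j$, choose $k$ maximizing $2^{-|j-k|/4}y_k$. Then $k\in S$ by the triangle inequality, and $y_j\le2^{-|j-k|/4}y_k$. Summing squares over $j$ shows that $\sum_{k\in S}y_k^2=\infty$.

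For $k<k'$ in $S$ we have $\omega_{k'}\le2^{-(k'-k)/4}\omega_k$ and $4^k\omega_k\le2^{-5(k'-k)/4}4^{k'}\omega_{k'}$. We sum these geometric bounds on the two sides of $4^kr=1$. Since $\omega$ is nondecreasing and concave, this gives
\begin{equation}\label{env}
\sum_{k\in S}\omega_k\min(1,4^kr)\le C\omega(r),\qquad r>0 .
\end{equation}

\emph{Step 2: the potentials.} Write $b=\sum_{i=1}^{2d}c_i^2\ee_i$, where the $\ee_i$ are the coordinate vectors and their negatives, and $c_i\in C_c^\infty(O)$. One can take $c_i=(\zeta+b\cdot\ee_i)/2$, with a cutoff $\zeta$ equal to one on the support of $b$.

For each $n$, choose disjoint finite sets $S_1,\dots,S_{2d}\subset S\cap[n,\infty)$ and numbers $0\le\delta_k\le\omega_k/n$ such that
\begin{equation}\label{mass}
\sum_{k\in S_i}2^k\delta_k^2=4,\qquad i=1,\dots,2d .
\end{equation}
This is possible by Step 1. Define
\[
V_n=\sum_i\sum_{k\in S_i}\delta_kc_i\cos\theta_k,\qquad \theta_k=2^k\ee_i\cdot x-4^kt\quad(k\in S_i),
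\]
and put $\Sigma_n=\sum_k\delta_k$. From \eqref{env} and $\delta_k\le2^{-k/2}/n$ we get $\|V_n\|_\omega\le C/n$ and $\Sigma_n\to0$. Young's convolution inequality and \eqref{mass} give
\[
[V_n]^2\le C\sum_{m=-\infty}^{\infty}2^m\Big(\sum_k\delta_k\min(1,4^{k-m})\Big)^2
\le C\sum_m\Big(\sum_k2^{k/2}\delta_k2^{-|k-m|/2}\Big)^2\le C .
\]
Thus the smooth pairs $(e^{V_n},e^{V_n}I)$ all lie in one class $\CC(\lambda,M)$. Lemma \ref{iso} and the bounds of Theorem \ref{kernel} hold for them uniformly in $n$. Fix $\kappa=\kappa_0$.

\emph{Step 3: perturbed test functions.} Let $\varphi\in C_c^\infty(\R^{1+d})$ and $\psi_i=c_i\ee_i\cdot\nabla\varphi$. Put
\[
U_k=2^{-k-1}\delta_k\psi_i(\cos\theta_k-\sin\theta_k)\quad(k\in S_i),\qquad\varphi_n=\varphi+\sum_kU_k .
\]
We claim that
\begin{equation}\label{corr}
(\partial_t+\Delta+\nabla V_n\cdot\nabla)\varphi_n\longrightarrow(\partial_t+\Delta+b\cdot\nabla)\varphi\quad\text{in }\HH^{-1/4}.
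\end{equation}
The following error terms are uniform and have support in a fixed compact set:
\[
(\partial_t+\Delta)U_k=2^k\delta_k\psi_i\sin\theta_k+O(\delta_k),\qquad
\nabla V_n=-\sum_ic_i\ee_i\sum_{k\in S_i}2^k\delta_k\sin\theta_k+O(\Sigma_n).
\]
Hence $\sum_k(\partial_t+\Delta)U_k+\nabla V_n\cdot\nabla\varphi=O(\Sigma_n)$. It remains to examine $\sum_j\nabla V_n\cdot\nabla U_j$. For $j\in S_l$,
\[
\nabla U_j=\delta_j(A_j^+\cos\theta_j+A_j^-\sin\theta_j),\qquad A_j^\pm=-\tfrac12\psi_l\ee_l\pm2^{-j-1}\nabla\psi_l .
\]
The error term in $\nabla V_n$ contributes $O(\Sigma_n^2)$. Expand the other products into exponentials. The only terms with zero phase come from $\sin^2\theta_j$. By \eqref{mass}, their sum is
\[
\sum_l\sum_{j\in S_l}\big(\tfrac142^j\delta_j^2c_l\psi_l+O(\delta_j^2)\big)=b\cdot\nabla\varphi+O(\Sigma_n^2).
\]
For each $j$, what is left consists of a bounded number of sums
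\begin{equation}\label{osc}
\delta_j\,\Gamma(t,x)\sum_{k\in S_i}2^k\delta_k\,e^{{\rm i}(\pm\theta_k\pm\theta_j)} .
\end{equation}
In each sum the signs are fixed and a term with zero phase is omitted. The function $\Gamma$ does not depend on $k$ and ranges over a bounded subset of $C_c^\infty$.

The time frequencies in \eqref{osc} are distinct integers, and the $k$th has absolute value at least $\frac344^k$. Multiplication by $\Gamma(\cdot,x)$ maps the $2\pi$-periodic space $H^{-1/4}$ boundedly into $H^{-1/4}(\R)$, uniformly in $x$. By Parseval's identity and \eqref{mass}, the $\HH^{-1/4}$ norm of \eqref{osc} is therefore at most
\[
C\delta_j\Big(\sum_k4^k\delta_k^2\,2^{-k}\Big)^{1/2}\le C\delta_j .
\]
The sum over $j$ is $O(\Sigma_n)$, which proves \eqref{corr}.

\emph{Step 4: the limit.} Let $f=(\kappa-\partial_t-\Delta-b\cdot\nabla)\varphi$. By \eqref{corr} and Lemma \ref{mult}(i), $\PP^+_{\kappa,n}\varphi_n-e^{V_n}f\to0$ in $\HH^{-1/4}$. Also $\varphi_n\to\varphi$ in $\HH$. Now \eqref{apriori} and \eqref{res} give $R^n_\kappa f\to\varphi$ in $\HH$.

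As in the proof of Theorem \ref{kernel}, every subsequence of the densities has a further subsequence converging locally uniformly to the density of a conservative diffusion. For this diffusion $R_\kappa f=\varphi$ a.e., and hence everywhere by continuity. Since $\varphi$ is arbitrary, it solves the martingale problem for $\Delta+b\cdot\nabla$ from every point. That problem is well posed \cite{SV}, so the whole sequence converges.

The proofs of convergence in Theorems \ref{stop} and \ref{game} used only the uniform bounds and the convergence of the densities. They give the last assertion.
\end{proof}

\begin{lemma}\label{steer}
Let $s<t$ and $\varepsilon>0$, and let $O_1,\dots,O_m$ be disjoint open balls in $\R^d$. Let $K_i,G_i\subset O_i$ be closed balls of positive radius. There is $V\in C_c^\infty((s,t)\times\bigcup_iO_i)$ with $\|V\|_\omega<\varepsilon$ such that the solution of \eqref{sde} satisfies
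\[
P_{(s,x)}(X_t\in G_i)>1-\varepsilon\qquad\text{for all }x\in K_i,\ i=1,\dots,m .
\]
\end{lemma}
\begin{proof}
By Theorem \ref{drift}, it suffices to achieve $1-\varepsilon/2$ with a smooth drift compactly supported in $(s,t)\times\bigcup_iO_i$. Let $p_i$ be the center of $G_i$. Choose $\zeta_i\in C_c^\infty(O_i)$ equal to one near the convex hull of $K_i\cup G_i$. For large $L$, choose $\phi\in C_c^\infty(s,t)$ with $0\le\phi\le1$ and $\phi=1$ on $[s+1/L,t-1/L]$. Put
\[
b(r,x)=-L\phi(r)\sum_i\zeta_i(x)(x-p_i),\qquad\Phi(r)=L\int_s^r\phi .
\]
Until it leaves $\{\zeta_i=1\}$, the process started from $x\in K_i$ equals
\[
p_i+e^{-\Phi(r)}(x-p_i)+\sqrt2\int_s^re^{\Phi(u)-\Phi(r)}dB_u .
\]
We have $e^{\Phi(u)-\Phi(r)}\le e^{2-L(r-u)}$. Integration by parts and the uniform continuity of $B$ on $[s,t]$ then show that the last term tends to zero uniformly as $L\to\infty$, almost surely. The deterministic part stays on the segment from $x$ to $p_i$, and at time $t$ it tends to $p_i$ uniformly in $x$.
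\end{proof}

We say that such a potential \emph{steers} $K_i$ into $G_i$ with error $\varepsilon$.

\begin{theorem}\label{example}
Let $\alpha>0$ and $0<\varepsilon\le e^{-\alpha}/10$. There are a compactly supported potential $V$, smooth outside the origin of $\R^{1+d}$ and with $\|V\|_\omega\le3\varepsilon$, and a reward $g\in C_c^\infty(\R^{1+d})$ with the following properties.

(i) For every $s<0$ and $x\in\R^d$, the solution of \eqref{sde} on $[s,0)$ has a limit $X_0$ almost surely, and $P_{(s,x)}(X_0=0)>0$. In particular, absolute continuity fails.

(ii) The value $e_g$, which is well defined on $\{t>0\}$, has no limit at the origin.

(iii) There are $V_n^\pm\in C_c^\infty(\R^{1+d})$ with $\|V_n^\pm\|_\omega\le3\varepsilon$ and $\|V_n^\pm-V\|_\omega\to0$, equal to $V$ outside neighborhoods shrinking to the origin, whose stopping values $e_n^\pm$ for the reward $g$ satisfy
\[
\liminf_{n\to\infty}\big(e_n^+(s,x)-e_n^-(s,x)\big)>0\qquad\text{for every }s<0\text{ and }x\in\R^d .
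\]
\end{theorem}
\begin{proof}
For $n\ge0$ put $t_n=16^{-n}$, $r_n=2^{-n}$ and $\varepsilon_n=2^{-n-1}\varepsilon$. Fix a unit vector $\ee$, and let
\[
K_n=\overline\B(0,r_n),\qquad K_n^\pm=\overline\B(\pm r_n\ee,r_n/4),\qquad O_n^\pm=\B(\pm r_n\ee,r_n).
\]
On $(-t_n,-t_{n+1})\times\B(0,2r_n)$, take a potential steering $K_n$ into $K_{n+1}$. On $(t_{n+1},t_n)\times(O_n^+\cup O_n^-)$, take one steering $K_{n+1}^+$ into $K_n^+$ and $K_{n+1}^-$ into $K_n^-$. In both cases the error is $\varepsilon_n$. Let $V$ be the sum of all these potentials. Then $\|V\|_\omega\le2\varepsilon$, and the supports accumulate only at the origin.

(i) Let $\Omega_n$ be the event that $\sqrt2B$ oscillates by less than $r_n$ on $[-t_n,t_n]$. Since $\sqrt{t_n}=r_n^2$, almost surely $\Omega_n$ occurs for all large $n$. During $[-t_n,0)$ the drift vanishes outside $\B(0,2r_n)$. So on $\Omega_n$, if $|X|\ge3r_n$ at some time in $[-t_n,0)$, the path has no drift afterwards and converges to a nonzero limit. The only alternative is that $|X|<3r_n$ on $[-t_n,0)$ for all large $n$, and then $X_0=0$. Thus $X_0$ exists, and
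\begin{equation}\label{alt}
P(|X_{-t_n}|\le3r_n)\to P(X_0=0),\qquad P(\{|X_{-t_n}|\ge5r_n\}\cap\Omega_n)\to P(X_0\ne0).
\end{equation}
Choose $n$ with $-t_n>s$. By nondegeneracy, $X_{-t_n}\in K_n$ with positive probability. Given this event, $X_{-t_k}\in K_k$ for all $k\ge n$ with probability at least $1-\varepsilon$. This proves (i).

(ii) Choose $\delta\in(0,1/2)$ so small that $V=0$ for $t\ge1-\delta$, and that $\sqrt2B$ oscillates by more than $1$ on $[1-\delta,1+\delta]$ with probability less than $\varepsilon$. Let $0\le g\le1$ be smooth, supported in $(1-\delta,1+\delta)\times\B(\ee,1/2)$, and equal to one on $\{1\}\times K_0^+$.

Let $n\ge1$. From $\{t_n\}\times K_n^\pm$, the process is in $K_0^\pm$ at time $1$ with probability at least $1-\varepsilon$. For the sign $+$, stopping at time $1$ earns at least $(1-\varepsilon)e^{-\alpha}\ge9\varepsilon$. For the sign $-$, the process meets the support of $g$ with probability at most $2\varepsilon$. Therefore
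\begin{equation}\label{gap}
e_g(t_n,\cdot)\ge9\varepsilon\ \text{ on }K_n^+,\qquad e_g(t_n,\cdot)\le2\varepsilon\ \text{ on }K_n^- ,
\end{equation}
which proves (ii).

(iii) For $n\ge1$ let $V_n^\pm=V$ on $\{|t|\ge t_n\}$. On $\{|t|<t_n\}$, let $V_n^\pm$ be a potential supported in $(-t_n,t_n)\times\B(0,4r_n)$ which steers $\overline\B(0,3r_n)$ into $K_n^\pm$ with error $\varepsilon_n$. These potentials are finite sums of smooth pieces and satisfy the stated bounds.

Drive the corresponding processes $X^\pm$ by the same Brownian motion, so that both agree with $X$ up to time $-t_n$. Since $g\ge0$ vanishes for $t\le t_n$,
\[
e_n^+(s,x)-e_n^-(s,x)=e^{-\alpha(t_n-s)}E\big[e_g(t_n,X^+_{t_n})-e_g(t_n,X^-_{t_n})\big].
\]
On $\{|X_{-t_n}|\le3r_n\}$, the conditional expectation of the bracket given $X_{-t_n}$ is at least $7\varepsilon-2\varepsilon_n$, by \eqref{gap}. On $\{|X_{-t_n}|\ge5r_n\}\cap\Omega_n$ the two paths coincide up to time $t_n$, and the bracket vanishes. The bracket is bounded, and by \eqref{alt} the remaining event has probability tending to zero. So the lower limit in (iii) is at least $7\varepsilon e^{\alpha s}P_{(s,x)}(X_0=0)>0$.
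\end{proof}

We finally drop the standing assumption of this section and combine the two halves of the paper.

\begin{corollary}
Let $d\ge1$, $\lambda>1$ and $\alpha>0$, and let $\omega$ be any modulus. For the family of all smooth pairs satisfying \eqref{ell} and \eqref{mod}, the following are equivalent.

(a) Condition \eqref{test} holds.

(b) The transition densities from time $-1$ to time $0$ are uniformly bounded.

(c) For each $g\in C_c^\infty(\R^{1+d})$, the values $e_g$ are equicontinuous.
\end{corollary}
\begin{proof}
Theorems \ref{kernel} and \ref{stop} show that (a) implies (b) and (c). Suppose that (a) fails. Take $\varepsilon$ in Theorem \ref{example} so small that $(e^U,e^UI)$ satisfies \eqref{ell} and \eqref{mod} whenever $\|U\|_\omega\le3\varepsilon$. Since $e_n^+=e_g$ at time $t_n$, \eqref{gap} contradicts (c). For the smooth potential $VI_{t\le-t_n}$ and large $n$, we have $P_{(-1,0)}(|X_0|\le2r_n)\ge1/2$. This contradicts (b).
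\end{proof}

\begin{remark}
The pairs in Theorem \ref{drift} stay in one class $\CC(\lambda,M)$ and converge uniformly to the pair of Brownian motion. A bound on $[\rho]+[a]$ alone therefore gives Gaussian bounds but not stability, so the common modulus in the last assertion of Theorem \ref{kernel} cannot be dropped. The test \eqref{test} concerns one modulus shared by $\rho$ and $a$. The case of two different moduli is not treated here.
\end{remark}

\end{document}
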